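# A SHARP COLLINEARITY THRESHOLD FOR ORTHOGONALIZATION WITH MINIMAL ADJUSTMENT

Claude

*Autonomous unpublished manuscript*

The cos-square transformation replaces linearly independent unit vectors by orthonormal components, maximizing the sum of the squared cosines between vectors and their components. The maximizer is unique and a simple iteration finds it. We determine how far these facts extend when the square is replaced by a fixed power $\nu>2$. If no variance inflation factor exceeds $\{\nu/(\nu-2)\}^2$, the maximizer is unique and the iteration converges to it at an explicit rate, however many vectors there are. Under any larger bound $V$ on the variance inflation factors, both conclusions can fail, and the maximum is NP-hard to approximate within some constant factor. Unless P = NP, the smallest relative error that can then be guaranteed in polynomial time is $(1-2/\nu-V^{-1/2})^2$, up to factors depending only on $\nu$.

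*AMS subject classifications:* Primary 62H99; secondary 68Q17, 90C26.

*Keywords and phrases:* Computational threshold, cos-square, dilution, orthogonal components, variance inflation factor.

## 1. Introduction

Let $X=(x_1,\ldots,x_m)$ be an $n\times m$ matrix whose columns are linearly independent unit vectors, with $m\ge2$, and put $R=X'X$. We pair each $x_i$ with a component $u_i$, and write $U=(u_1,\ldots,u_m)$ and $d_i=x_i'u_i$. Given an exponent $\nu$, the task is to maximize

$$
\phi_\nu(U)=\sum_{i=1}^m d_i^{\,\nu} \tag{1}
$$

under three conditions:

1. each $u_i$ lies in the column space of $X$;
2. $U'U=I_m$;
3. every $d_i$ is positive.

The maximum depends only on $R$ and $\nu$, and is denoted by $\Phi_\nu$.

Garthwaite, Critchley and Mubwandarikwa, hereafter GCM, call the solution for $\nu=2$ the cos-square transformation. Their Theorem 2 states that it is unique and that their iterative algorithm converges to it. They introduce other exponents when discussing the variance inflation factors, $\mathit{VIF}_i=(R^{-1})_{ii}$. Exponents above 2 give more credit to components that are very close to their vectors, and we ask how far the theorem of GCM extends to them.

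The answer is governed by the variance inflation factors themselves. For $\nu>2$ put

$$
V_\nu=\Bigl(\frac{\nu}{\nu-2}\Bigr)^2,
$$

so that $V_3=9$, $V_4=4$ and $V_\nu\to\infty$ as $\nu\downarrow2$. Consider the matrices $R$ for which $\max_i\mathit{VIF}_i\le V$. If $V\le V_\nu$, uniqueness and convergence hold for all of them (Theorem 1). If $V>V_\nu$, put

$$
\Delta=V_\nu^{-1/2}-V^{-1/2}.
$$

It is then NP-hard to approximate $\Phi_\nu$ within a factor $1+a_\nu\Delta^2$ (Theorem 2), while a factor $1+b_\nu\Delta^2$ is achievable in polynomial time (Theorem 3). Here $a_\nu$ and $b_\nu$ are positive constants, which we do not attempt to match. Thus, unless P = NP, no efficient method can solve the problem under a weaker bound on the variance inflation factors than the one the algorithm of GCM needs.

For $\nu=1$ the problem is solved by symmetric orthogonalization [Löwdin (1950), Green (1952)]. For $\nu=2$ it also arises in the discrimination of pure quantum states, where the iteration is that of Ježek, Řeháček and Fiurášek (2002). Nakahira, Kato and Usuda (2015) prove convergence for linearly independent pure states, and Ru et al. (2026) study a generalization of the iteration. These quantum problems are semidefinite programs, a formulation that does not carry over to $\nu>2$.

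The closest analogue of Theorem 1 that we know concerns the power method of Boyd (1974) for norms of non-negative matrices. Gautier, Hein and Tudisco (2020) show that a Birkhoff contraction condition gives global convergence beyond the classical range of exponents. Here the condition comes instead from a curvature bound for the trace norm, and we show that it marks the boundary of tractability. The plan of the lower bound, in which blocks with two competing optima encode a maximum cut, follows Sly (2010), who used it at the uniqueness threshold of the hard-core model.

Section 2 treats matrices at or below the threshold and Section 3 treats those above it. Section 4 gives some consequences, including a dilution property for exponents above 2. The lower bound is proved in an appendix.

## 2. The transformation below the threshold

Throughout this section $1<V<\infty$ and $\max_i\mathit{VIF}_i\le V$. Put

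$$
s=V^{-1/2},\qquad \tau=\frac{1-s}{1+s},\qquad \bar d=\Bigl(\frac{1+s}{2}\Bigr)^{1/2},\qquad q=\frac{\nu}{\nu-1}.
$$

For a positive vector $c$, let $C=\operatorname{diag}(c)$ and define

$$
P=(CRC)^{1/2},\qquad U(c)=XCP^{-1},\qquad f(c)=\operatorname{tr}P .
$$

The matrix $U(c)$ satisfies conditions 1–3, with cosines $d_i(c)=P_{ii}/c_i$, and it is unchanged when $c$ is rescaled. For every $n\times m$ matrix $U$ with $U'U=I_m$,

$$
f(c)-\sum_i c_i\,x_i'u_i=\tfrac12\operatorname{tr}\bigl[\{U-U(c)\}P\{U-U(c)\}'\bigr]. \tag{2}
$$

Hence $U(c)$ is the unique maximizer of $\sum c_ix_i'u_i$, which is essentially Theorem 1 of GCM. As $f$ is smooth, it follows that $\partial f/\partial c_i=d_i(c)$.

**Lemma 1.** *Let $\nu>1$. Any $U$ that maximizes $\phi_\nu$ over the compact set where $U'U=I_m$ and all $d_i\ge0$ has positive cosines and equals $U(c)$ with $c_i=d_i^{\nu-1}$. In particular it satisfies conditions 1–3. Also*

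$$
\Phi_\nu=\max_{c>0}\Bigl\{\nu f(c)-(\nu-1)\sum_i c_i^q\Bigr\}, \tag{3}
$$

*and this $c$ attains the maximum.*

**Proof.** Changing signs of columns shows that $U$ maximizes $\sum|d_i|^\nu$ over all orthonormal systems. This function is convex in $d$, so $U$ also maximizes $\sum c_ix_i'u_i$, with the $c_i=d_i^{\nu-1}$ held fixed.

Apply (2) to the columns with $c_i>0$. Their components span the same space as those columns. If any $d_j$ were zero, we could keep these components and obtain the others by the Gram–Schmidt process. Every cosine would then be positive and $\phi_\nu$ would increase. So $c>0$ and $U=U(c)$. Equation (3) follows from Young's inequality, $\nu c_id_i-(\nu-1)c_i^q\le d_i^\nu$, in which equality holds when $c_i=d_i^{\nu-1}$. □

With a general exponent, the algorithm of GCM takes the following form.

**Algorithm**

1. Start from $c^{(1)}=(1,\ldots,1)'$.
2. Given $c^{(k)}$, form $U_k=U(c^{(k)})$.
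3. Put $c_i^{(k+1)}=d_i(c^{(k)})^{\nu-1}$ for each $i$, and repeat step 2.

**Theorem 1.** *Let $\nu>1$ and suppose $\theta=(\nu-1)\tau\le1$; for $\nu>2$ this is the condition $V\le V_\nu$. Then $\phi_\nu$ has a unique maximizer under conditions 1–3, the iterates $U_k$ converge to it, and*

$$
\log\frac{\Phi_\nu}{\phi_\nu(U_k)}\le\min(\theta^k,\,1/k)\,\log m. \tag{4}
$$

Three further lemmas are needed. The first shows that the variance inflation factors control the curvature of $f$, however unequal the $c_i$ may be. We write $\preceq$ for the semidefinite order.

**Lemma 2.** *For every $c>0$ the cosines $d_i=d_i(c)$ lie in $[s,1]$. The matrix $H$ with elements $H_{ij}=c_ic_j\,\partial^2f/\partial c_i\partial c_j$ satisfies $H\mathbf 1=0$ and*

$$
0\preceq H\preceq\operatorname{diag}\bigl[c_id_i\{\tau-s(d_i-\bar d)^2\}\bigr]. \tag{5}
$$

**Proof.** By (2), $f$ is convex and homogeneous of degree one, so $H\succeq0$ and $H\mathbf 1=0$.

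Fix a vector $v$, put $T=\operatorname{diag}(v)$, and replace $C$ by $(I+zT)C$. The derivative $\dot P$ at $z=0$ satisfies $P\dot P+\dot PP=TP^2+P^2T$. Also $df/dz=\sum v_iP_{ii}/(1+zv_i)$, so $v'Hv=\operatorname{tr}(T\dot P)-\operatorname{tr}(T^2P)$. Let $p_1,\ldots,p_m$ be the eigenvalues of $P$, and let $T_{ab}$ be the elements of $T$ in a corresponding orthonormal basis of eigenvectors. Then

$$
v'Hv=\sum_{a,b}T_{ab}^2\Bigl(\frac{p_a^2+p_b^2}{p_a+p_b}-\frac{p_a+p_b}{2}\Bigr)
=\operatorname{tr}(T^2P)-\sum_{a,b}\frac{2p_ap_b}{p_a+p_b}T_{ab}^2 .
$$

For any symmetric $S$, completing the square in each term shows that the last sum is at least $2\operatorname{tr}(TS)-\operatorname{tr}(S^2P^{-1})$. In the original basis take $S=\operatorname{diag}\{v_i/(P^{-1})_{ii}\}$. This gives

$$
v'Hv\le\sum_i c_id_i(1-k_i^{-1})v_i^2,\qquad k_i=P_{ii}(P^{-1})_{ii}. \tag{6}
$$

It remains to bound $k_i$. Let $y_i$ be the $i$th column of $XR^{-1}$. Then $\|y_i\|^2=\mathit{VIF}_i$, $x_i'y_i=1$ and $y_i'u_i=c_i(P^{-1})_{ii}$, so $k_i=d_i\,y_i'u_i$. The Cauchy–Schwarz inequality gives $1\le k_i\le d_i/s$, whence $d_i\ge s$.

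Write $s=\cos2\gamma$ and $d_i=\cos a$, with $0\le a\le2\gamma<\pi/2$. Then $\bar d=\cos\gamma$. The vector $y_i-x_i$ is orthogonal to $x_i$ and has length at most $(V-1)^{1/2}=\tan2\gamma$. With $\sigma=\sin^2(a-\gamma)$, therefore,

$$
k_i\le\cos a\,(\cos a+\sin a\tan2\gamma)=\frac{1+s-2\sigma}{2s},
$$

and

$$
1-k_i^{-1}\le\tau-\frac{4s\sigma}{(1+s)(1+s-2\sigma)}\le\tau-s\sigma .
$$

Finally, $\sin\{(a+\gamma)/2\}\le\cos\{(a-\gamma)/2\}$ because $\max(a,\gamma)\le\pi/2$. Multiplying by $2|\sin\{(a-\gamma)/2\}|$ gives $|d_i-\bar d|\le\sigma^{1/2}$. Now (5) follows from (6). □

The exponent at which $\theta=1$ is

$$
\mu=1+1/\tau=2/(1-s).
$$

We call it the *critical exponent*. The next lemma shows that even at this exponent the criterion falls away from its maximum at least quartically.

**Lemma 3.** *Let $U^\circ$ maximize $\phi_\mu$, with cosines $d_i^\circ$. For any $c>0$ put $d_i=d_i(c)$ and*

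$$
\zeta_i=|d_i-d_i^\circ|\,\max\bigl(|d_i-\bar d|,\ |d_i^\circ-\bar d|\bigr).
$$

*Then $\Phi_\mu-\phi_\mu\{U(c)\}\ge(s^\mu/15)\sum_i\zeta_i^2$.*

**Proof.** We show that $U^\circ$ also maximizes a criterion more convex than $\phi_\mu$. On $[s,1]$ define

$$
\omega(y)=1+\tfrac14 s(y-\bar d)^3,\qquad h(y)=y^{\mu-1}\omega(y),\qquad E(y)=yh'(y)/h(y).
$$

We have $3/4\le\omega\le5/4$ and $0<E(y)\le\tau^{-1}+s(y-\bar d)^2$. Since $\tau<1$,

$$
E(y)\{\tau-s(y-\bar d)^2\}\le1. \tag{7}
$$

Fix $\beta\in(0,1)$, and put $c_i^\circ=(d_i^\circ)^{\mu-1}$ and $\alpha_i=c_i^\circ/h(d_i^\circ)^\beta$. With exponentials and logarithms of vectors taken elementwise, define $F:\mathbb R^m\to\mathbb R^m$ by

$$
F_i(t)=t_i-\log\alpha_i-\beta\log h\{d_i(e^t)\}.
$$

Its Jacobian is $I-\beta DH$, where $D=\operatorname{diag}\{E(d_i)/(c_id_i)\}$ and all quantities are evaluated at $e^t$. By (5) and (7), $0\preceq D^{1/2}HD^{1/2}\preceq I$, so the Jacobian is non-singular. Also $F(t)-t$ is bounded.

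Hadamard's theorem states that a continuously differentiable map of $\mathbb R^m$ to itself is a bijection if its Jacobian is everywhere non-singular and $\|F(t)\|\to\infty$ as $\|t\|\to\infty$ [see Gordon (1972)]. Thus $F$ has exactly one zero. By Lemma 1, that zero is $\log c^\circ$.

Now let $\hat U$ maximize

$$
\sum_i\alpha_i\int_0^{x_i'u_i}h\{\max(y,s)\}^\beta\,dy
$$

over orthonormal systems. This function is convex in the cosines and has positive partial derivatives, say $\hat c_i$ at $\hat U$. So $\hat U$ maximizes $\sum\hat c_ix_i'u_i$ and equals $U(\hat c)$. Its cosines are therefore at least $s$, and $F(\log\hat c)=0$. Hence $\hat U=U^\circ$. Comparing $U^\circ$ with $U(c)$ and letting $\beta\uparrow1$, we obtain

$$
\sum_i\int_{d_i^\circ}^{d_i}y^{\mu-1}\frac{\omega(y)}{\omega(d_i^\circ)}\,dy\le0 .
$$

Consequently

$$
\Phi_\mu-\phi_\mu\{U(c)\}\ge\mu\sum_i\int_{d_i^\circ}^{d_i}y^{\mu-1}\frac{\omega(y)-\omega(d_i^\circ)}{\omega(d_i^\circ)}\,dy .
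$$

The $i$th integrand has the sign of $y-d_i^\circ$. With $a=d_i-\bar d$ and $b=d_i^\circ-\bar d$, the $i$th integral is therefore at least

$$
\frac{s^\mu}{5}\int_b^a(y^3-b^3)\,dy=\frac{s^\mu}{20}(a-b)^2(a^2+2ab+3b^2)\ge\frac{s^\mu}{30}\zeta_i^2 .
$$

The result follows because $\mu\ge2$. □

Put $\psi(t)=\log f(e^t)$. Its gradient is the probability vector $\pi(t)$ with elements $c_id_i(c)/f(c)$, where $c=e^t$. For positive probability vectors write $K(p,\tilde p)=\sum p_i\log(p_i/\tilde p_i)$. The last lemma is a version of the standard duality between smoothness and strong convexity.

**Lemma 4.** *For any $t$ and $t^*$, with $\pi=\pi(t)$ and $\pi^*=\pi(t^*)$,*

$$
K(\pi^*,\pi)\le(1+\tau)\{\psi(t)-\psi(t^*)-(\pi^*)'(t-t^*)\}.
$$

**Proof.** Let $\Psi$ be the Hessian of $\psi$ and let $\operatorname{var}_p(v)=\sum p_iv_i^2-(p'v)^2$. Then $v'\Psi v=\operatorname{var}_\pi(v)+v'Hv/f$. Since $H\mathbf 1=0$, we may centre $v$ before applying (5). This gives, at every $t$,

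$$
\operatorname{var}_\pi(v)\le v'\Psi v\le(1+\tau)\operatorname{var}_\pi(v). \tag{8}
$$

For a positive probability vector $p$, the function $\psi(t)-p't$ is unchanged when a constant is added to all the $t_i$. On the hyperplane $\mathbf 1't=0$ it has a positive-definite Hessian, and it tends to infinity because $\psi(t)\ge\log s+\max_i t_i$. So $\pi(t)=p$ has a unique solution on that hyperplane, and the solution is smooth in $p$.

Put $b=\pi^*-\pi$ and $p(z)=\pi+zb$ for $0\le z\le1$. Let $t(z)$ be the corresponding solution, so that $\Psi\dot t=b$. With $v_i=b_i/p_i(z)$ we have $\operatorname{var}_{p(z)}(v)=b'v$. The Cauchy–Schwarz inequality and (8) give

$$
(b'v)^2\le(\dot t'\Psi\dot t)(v'\Psi v)\le(1+\tau)(b'\dot t)(b'v).
$$

The derivative of $\psi\{t(z)\}-(\pi^*)'t(z)$ is $-(1-z)b'\dot t$. Hence the expression in braces in the lemma equals

$$
\int_0^1(1-z)\,b'\dot t\,dz\ \ge\ \frac1{1+\tau}\int_0^1(1-z)\sum_i\frac{b_i^2}{p_i(z)}\,dz .
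$$

The last integral is $K(\pi^*,\pi)$, by Taylor's formula for $\sum p_i\log p_i$. □

**Proof of Theorem 1.** We measure progress by relative entropy, as Arimoto (1972) did for the computation of channel capacity. Rescale every iterate so that the numbers $w_i=c_i^q$ sum to one.

Consider one step, from $c$ to $c^+$, and write $\phi=\phi_\nu\{U(c)\}$. Then $w_i^+=d_i^\nu/\phi$. By Hölder's inequality and (2),

$$
f(c)\le\phi^{1/\nu}=\sum_ic_i^+d_i\le f(c^+), \tag{9}
$$

so $\phi_\nu(U_k)$ is non-decreasing.

Take any maximizer $U^*$ and put $w_i^*=(d_i^*)^\nu/\Phi_\nu$ and $c_i^*=(w_i^*)^{1/q}$. Lemma 1 gives $U^*=U(c^*)$, $f(c^*)=\Phi_\nu^{1/\nu}$ and $\pi(\log c^*)=w^*$. With $\pi=\pi(\log c)$, Lemma 4 becomes

$$
\nu K(w^*,\pi)\le(1+\tau)\bigl[(\nu-1)K(w^*,w)+\log\{f(c)^\nu/\Phi_\nu\}\bigr].
$$

Also $w_i^+=\pi_i^\nu w_i^{1-\nu}f(c)^\nu/\phi$, so

$$
K(w^*,w^+)=\nu K(w^*,\pi)-(\nu-1)K(w^*,w)-\log\{f(c)^\nu/\phi\}.
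$$

Combining these and using $f(c)^\nu\le\Phi_\nu$, we find that

$$
K(w^*,w^+)+\log(\Phi_\nu/\phi)\le\theta K(w^*,w). \tag{10}
$$

Initially $K(w^*,w)\le\log m$. Multiply (10) at step $j$ by $\theta^{-j}$, sum over $j\le k$, and use the monotonicity of $\phi_\nu(U_j)$. This gives

$$
\log\{\Phi_\nu/\phi_\nu(U_k)\}\sum_{j=1}^k\theta^{-j}\le\log m,
$$

and (4) follows.

If $\theta<1$, then (10) shows that the iterates $w$ converge to $w^*$, whichever maximizer was chosen. So the maximizer is unique. If $\theta=1$, then $\nu=\mu$ and Lemma 3 shows that all maximizers have the same cosines. By Lemma 1 they coincide. In both cases every limit point of the bounded sequence $U_k$ is a maximizer, so the sequence converges. □

## 3. Beyond the threshold

Fix $\nu>2$ and $V\in(V_\nu,\infty]$, where $V=\infty$ means that no bound is imposed. Put $s=V^{-1/2}$ and $s_\nu=1-2/\nu$, so that $\Delta=s_\nu-s$. The input to the computational problem is a rational positive-definite correlation matrix $R$ with $\max_i\mathit{VIF}_i\le V$. The following lower bound is proved in the appendix.

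**Theorem 2.** *For each $\nu>2$ there is a constant $a_\nu>0$ such that the following hold for every fixed $V>V_\nu$.*

*(i) There is a pair of unit vectors, with variance inflation factors at most $V$, for which $\phi_\nu$ has two maximizers and the algorithm converges to neither.*

*(ii) On inputs with $\max_i\mathit{VIF}_i\le V$, it is NP-hard to approximate $\Phi_\nu$ within a factor $1+a_\nu\Delta^2$.*

The order $\Delta^2$ cannot be increased. Near the threshold it is attained by the same algorithm, run with the critical exponent in place of $\nu$. Far from the threshold it is attained by the pivoted Gram–Schmidt process [Businger and Golub (1965)], which always selects next the vector farthest from the span of those already selected.

**Theorem 3.** *Let $\nu>2$, $V>V_\nu$ and $\max_i\mathit{VIF}_i\le V$. If $V\le4V_\nu$, let $U$ be the iterate numbered $\lceil\Delta^{-2}\log m\rceil$ when the algorithm is run with exponent $\mu=2/(1-s)$. If $V>4V_\nu$, let $U$ be given by the pivoted Gram–Schmidt process. Then*

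$$
\Phi_\nu\le(1+b_\nu\Delta^2)\,\phi_\nu(U),
$$

*where $b_\nu$ depends only on $\nu$.*

**Proof.** Suppose first that $V\le4V_\nu$, so that $s\ge s_\nu/2$. Note that $\nu-\mu=\nu\mu\Delta/2$. Put $\lambda=(\nu/\mu)\bar d^{\,\nu-\mu}$, which lies between $2^{-\nu/2}$ and $\nu/2$. On $[s,1]$ the derivative of $y^\nu-\lambda y^\mu$ satisfies

$$
\bigl|\nu y^{\mu-1}(y^{\nu-\mu}-\bar d^{\,\nu-\mu})\bigr|\le\frac{\nu(\nu-\mu)}{s}\,|y-\bar d| .
$$

In the notation of Lemma 3, this function therefore changes by at most $\nu(\nu-\mu)\zeta_i/s$ between $d_i^\circ$ and $d_i$. Write $\Gamma=\Phi_\mu-\phi_\mu\{U(c)\}$. Summing over $i$, and using Lemma 3 and the Cauchy–Schwarz inequality, we obtain

$$
\bigl|\phi_\nu\{U(c)\}-\phi_\nu(U^\circ)+\lambda\Gamma\bigr|\le L\Delta(m\Gamma)^{1/2} \tag{11}
$$

for every $c>0$, with $L$ depending only on $\nu$.

Apply (11) to a maximizer of $\phi_\nu$. Maximizing the resulting bound over $\Gamma$ gives $\Phi_\nu-\phi_\nu(U^\circ)\le L^2m\Delta^2/(4\lambda)$. Next apply (11) to the stated iterate $U$. By (4) and $\Phi_\mu\le m$, it has $\Gamma\le m\Delta^2$, so $\phi_\nu(U^\circ)-\phi_\nu(U)\le(\lambda+L)m\Delta^2$. Since $\phi_\nu(U)\ge m(s_\nu/2)^\nu$, the first case is proved.

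If $V>4V_\nu$, then $\Delta>s_\nu/2$, so it is enough to bound $\Phi_\nu/\phi_\nu(U)$ in terms of $\nu$. Number the vectors in the order of selection and put $\sigma_k=x_k'u_k$. The $\sigma_k$ are positive and non-increasing, and every $x_i$ is within $\sigma_k$ of the span of $u_1,\ldots,u_{k-1}$.

Let $U^*$ be a maximizer, with cosines $d_{(1)}\ge\cdots\ge d_{(m)}$ in decreasing order. Fix $J\ge0$ with $2^J\le m$, and let $S$ index the $2^J$ largest cosines. For $0\le j<J$ let $\Pi_j$ project onto the span of $\{u_k:2^j\le k<2^{j+1}\}$, and let $\Pi_J$ project onto the span of the remaining $u_k$. For all $j\le J$,

$$
\|\Pi_jx_i\|\le\sigma_{2^j},\qquad\sum_{i\in S}\|\Pi_ju_i^*\|^2\le2^j .
$$

Hence

$$
2^Jd_{(2^J)}\le\sum_{j\le J}\sum_{i\in S}\|\Pi_jx_i\|\,\|\Pi_ju_i^*\|\le\sum_{j\le J}2^{(J+j)/2}\sigma_{2^j}.
$$

With $\varrho=2^{1/\nu-1/2}<1$, this says that $2^{J/\nu}d_{(2^J)}\le\sum_{j\le J}\varrho^{J-j}\,2^{j/\nu}\sigma_{2^j}$. Minkowski's inequality now gives

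$$
\Phi_\nu\le\sum_J2^Jd_{(2^J)}^{\,\nu}\le(1-\varrho)^{-\nu}\sum_j2^j\sigma_{2^j}^\nu\le2(1-\varrho)^{-\nu}\phi_\nu(U).\qquad\square
$$

**Remarks on computation**

1. Both procedures can be carried out from $R$ alone, returning the cosines and the matrix $A$ for which $U=XA$.
2. Both take polynomial time for fixed $\nu$ and $V$. In the iteration, each $c_i$ stays between a positive constant and 1, and the eigenvalues of $R$ lie in $[1/(mV),m]$. One step thus has a Lipschitz constant polynomial in $m$, so polynomially many digits suffice. In the Gram–Schmidt process the $\sigma_k^2$ are the rational pivots of Gaussian elimination on $R$.

## 4. Applications

**4.1. Choice of exponent.** For given data, Theorem 1 covers every exponent with

$$
1<\nu\le\frac{2}{1-(\max_i\mathit{VIF}_i)^{-1/2}} .
$$

Data that pass the customary test $\max_i\mathit{VIF}_i\le10$ admit all exponents up to 2.92. For the pitprop data, GCM report a largest variance inflation factor of 13.71, so all exponents up to 2.73 are covered.

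**4.2. Condition numbers.** The threshold is also sharp in terms of the ratio $\chi$ of the largest to the smallest eigenvalue of $R$. The Kantorovich inequality gives $\mathit{VIF}_i\le(\chi+1)^2/(4\chi)$. For $\nu>2$, Theorem 1 therefore applies whenever

$$
\chi\le\chi_\nu=\Bigl\{\frac{(\nu-1)^{1/2}+1}{(\nu-1)^{1/2}-1}\Bigr\}^2 .
$$

The matrices constructed in the appendix have $\chi\le(1+r)(1+3\varepsilon)/\{(1-r)(1-3\varepsilon)\}$, and this bound tends to $\chi_\nu$ as $\Delta\to0$. So under any fixed bound on $\chi$ above $\chi_\nu$, approximation within some constant factor is NP-hard.

**4.3. Dilution.** GCM show that duplicating a vector leaves the cos-square components of the other vectors unchanged. This holds for every $\nu\ge2$, provided the original matrix $X$ satisfies the condition of Theorem 1.

To see this, fix $k$ and add unit vectors $x_{m+1},\ldots,x_{m+k}$ that tend to $x_m$, the enlarged set remaining linearly independent. Its maximum is at least the maximum $\Phi_\nu$ for $X$. Let $(v_1,\ldots,v_{m+k})$ be a limit point of its maximizers, and let $v$ be a unit vector in the span of $v_m,\ldots,v_{m+k}$ that maximizes $x_m'v$. As $\nu\ge2$,

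$$
\sum_{j\ge m}(x_m'v_j)^\nu\le\Bigl\{\sum_{j\ge m}(x_m'v_j)^2\Bigr\}^{\nu/2}=(x_m'v)^\nu .
$$

Thus $(v_1,\ldots,v_{m-1},v)$ achieves at least $\Phi_\nu$ for $X$. By Lemma 1 and Theorem 1 it is the unique maximizer, so the first $m-1$ components converge to their original values.

## APPENDIX A: PROOF OF THEOREM 2

Just above the threshold, a pair of vectors has two optimal sets of components, each favouring one of the vectors. We place such a pair at every vertex of a graph and correlate neighbouring pairs weakly. The criterion then rewards neighbours for making opposite choices.

Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\nu$. It is enough to treat $\Delta\le\Delta_0$, where $\Delta_0\le s_\nu/2$ is a small constant depending on $\nu$. Indeed, increasing $V$ enlarges the class of inputs, and $\Delta<1$, so the other cases follow on multiplying $a_\nu$ by $\Delta_0^2$.

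Choose a rational $r\in(0,1)$ for which $s_1=(1-r^2)^{1/2}$ lies between $s_\nu-\Delta/2$ and $s_\nu-\Delta/4$. In this appendix $\gamma\in(0,\pi/4)$ is defined by $s_1=\cos2\gamma$. Put

$$
X_0=\begin{pmatrix}\cos\gamma&\sin\gamma\\ \sin\gamma&\cos\gamma\end{pmatrix},\qquad
R_0=X_0'X_0=\begin{pmatrix}1&r\\ r&1\end{pmatrix}.
$$

Both variance inflation factors equal $s_1^{-2}$, which is less than $V$. Let $f_0$ denote the function $f$ for this pair.

For $c>0$ the matrix $U(c)$ has positive determinant, so it is a rotation. Its cosines are $\cos(\gamma+a)$ and $\cos(\gamma-a)$ for some angle $a$. By Lemma 2 both are at least $\cos2\gamma$, so $|a|\le\gamma$. The criterion is

$$
g(a)=\cos^\nu(\gamma+a)+\cos^\nu(\gamma-a).
$$

By Lemma 1, its maximum $g^*$ over $[-\gamma,\gamma]$ is the value of $\Phi_\nu$ for the pair. Clearly $1\le g^*\le2$.

**Proposition 1.** *The maximum of $g$ is attained at exactly two points $\pm a_0$, where $a_0\asymp\Delta^{1/2}$. For $|a|\le\gamma$,*

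$$
g^*-g(a)\gtrsim(a^2-a_0^2)^2 .
$$

**Proof.** Put $\rho=\tan\gamma$ and $z=\tan a$, with $0\le a<\gamma$. Differentiation gives

$$
g'(a)=\nu\cos^{\nu-1}(\gamma+a)\sin(\gamma+a)\,\{e^{2S(z)}-1\},
$$

where $S(z)=(\nu-1)\operatorname{artanh}(\rho z)-\operatorname{artanh}(z/\rho)$. The factor before the braces is $\asymp1$. Write $S(z)=zT(z^2)$, where

$$
T(y)=\sum_{k\ge0}t_ky^k,\qquad t_k=\frac{(\nu-1)\rho^{4k+2}-1}{(2k+1)\rho^{2k+1}} .
$$

We have $(\nu-1)\rho^2-1=\nu(s_\nu-s_1)/(1+s_1)\asymp\Delta$. In particular $\rho^2\to1/(\nu-1)<1$ as $\Delta\to0$. For small $\Delta_0$, therefore, $t_0\asymp\Delta$, $-t_1\asymp1$, and $t_k<0$ for all $k\ge1$.

It follows that $T'\le t_1$ on $[0,\rho^2)$, while $|T'|\lesssim1$ on $[0,\rho^2/2]$. So $T$ has a single zero $z_0^2\asymp\Delta$, and $|S(z)|\gtrsim z|z^2-z_0^2|$. Let $a_0=\arctan z_0$. Since $|e^{2S}-1|\gtrsim\min(|S|,1)$, for $0<a<\gamma$ the derivative $g'(a)$ has the sign of $a_0-a$ and satisfies $|g'(a)|\gtrsim a|a^2-a_0^2|$. Integrate from $a_0$ and use the fact that $g$ is even. □

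By symmetry the algorithm remains at $a=0$, so Proposition 1 proves part (i) of the theorem.

Let $c(a)=(\cos^{\nu-1}(\gamma+a),\ \cos^{\nu-1}(\gamma-a))'$ and $c^\pm=c(\pm a_0)$. Lemma 1 gives $f_0(c^\pm)=g^*$. For $c$ in the square $B=[(s_\nu/2)^{\nu-1},1]^2$, which contains $c^\pm$, define

$$
\ell(c)=g^*-\nu f_0(c)+(\nu-1)(c_1^q+c_2^q),\qquad \eta(c)=\min_\pm\|c-c^\pm\| .
$$

By (3), $\ell\ge0$ and $\ell(c^\pm)=0$.

**Proposition 2.** *For $c\in B$,*

$$
|f_0(c)-g^*|+\eta(c)^2+\Delta^{1/2}\eta(c)\lesssim\ell(c)^{1/2}.
$$

**Proof.** Put $y=f_0(c)/g^*$, so that $0<y\le2$. Hölder's inequality gives $c_1^q+c_2^q\ge g^*y^q$. As $1<q<2$, the function $y^q$ is strongly convex on $[0,2]$, and so

$$
\ell(c)\ge g^*\{1-\nu y+(\nu-1)y^q\}\gtrsim(y-1)^2 .
$$

This bounds the first term. Next let $a$ be the angle of $U(c)$ and let $d_1,d_2$ be its cosines. The same strong convexity and Proposition 1 give

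$$
\ell(c)=g^*-g(a)+\sum_{i=1}^2\{d_i^\nu-\nu c_id_i+(\nu-1)c_i^q\}\gtrsim(a^2-a_0^2)^2+\|c-c(a)\|^2 .
$$

Put $\delta=\bigl||a|-a_0\bigr|$. Then $\eta(c)\lesssim\|c-c(a)\|+\delta$, where $\|c-c(a)\|\lesssim1$, and $\delta^2+a_0\delta\le2|a^2-a_0^2|$. Since $a_0\asymp\Delta^{1/2}$, the other two bounds follow. □

To describe the interaction between pairs, put $Y(c)=(X_0C^2X_0')^{1/2}$. Its trace is $f_0(c)$, and on $B$ its eigenvalues are $\asymp1$. Let $Z(c)$ be the matrix-valued function $t\mapsto\exp\{-tY(c)^{-1}\}$ on $(0,\infty)$. We use the inner product $\langle Z,\tilde Z\rangle=\int_0^\infty\operatorname{tr}(Z\tilde Z)\,dt$.

If $Y(c)$ has eigenvalues $p_i$ and orthonormal eigenvectors $e_i$, and $Y(\tilde c)$ has $\tilde p_j$ and $\tilde e_j$, then

$$
\langle Z(c),Z(\tilde c)\rangle=\sum_{i,j}\frac{p_i\tilde p_j}{p_i+\tilde p_j}(e_i'\tilde e_j)^2,\qquad\|Z(c)\|^2=\tfrac12f_0(c). \tag{12}
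$$

**Proposition 3.** *On $B$ we have $\|Z(c)-Z(\tilde c)\|\lesssim\|c-\tilde c\|$. Moreover, $\kappa=\|Z(c^+)-Z(c^-)\|^2$ satisfies $\kappa\asymp\Delta$.*

**Proof.** The eigenvalue bounds make $c\mapsto Y(c)^{-1}$ Lipschitz on $B$, with constant $O(1)$. For symmetric $A_1,A_2\succeq\lambda I$ with $\lambda>0$, the Frobenius norm satisfies $\|e^{-tA_1}-e^{-tA_2}\|_F\le te^{-\lambda t}\|A_1-A_2\|_F$. Squaring and integrating proves the first assertion.

Interchanging coordinates takes $Y(c^+)$ to $Y(c^-)$, so these matrices have the same eigenvalues $p_1,p_2$, with $p_1+p_2=g^*$. Let $\xi$ be the angle between their first eigenvectors. From (12),

$$
\kappa=\sin^2\xi\,\frac{(p_1-p_2)^2}{p_1+p_2}.
$$

Now compute $\|Y(c^+)^2-Y(c^-)^2\|_F^2$ in two ways. The spectral decompositions give $2\sin^2\xi\,(p_1^2-p_2^2)^2$, and the definition of $Y$ gives $2s_1^2\{(c_1^+)^2-(c_2^+)^2\}^2$. Hence

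$$
\kappa=s_1^2\{(c_1^+)^2-(c_2^+)^2\}^2/(g^*)^3\asymp a_0^2\asymp\Delta .\qquad\square
$$

Let $G$ be the adjacency matrix of a simple graph with $N$ vertices, $N_1$ edges, no triangles and maximum degree at most three. Let $\operatorname{cut}(G)$ be the largest number of edges joining a set of vertices to its complement. For a small constant $\beta>0$, to be chosen later, fix a rational $\varepsilon>0$ with $\beta\Delta/2\le\varepsilon^2\le\beta\Delta$, and put

$$
R=(I_N+\varepsilon G)\otimes R_0 . \tag{13}
$$

We take $\beta\le1/36$. Then $I+\varepsilon G\succeq I/2$, so $R$ is a rational positive-definite correlation matrix. The identity

$$
(I+\varepsilon G)^{-1}=I-\varepsilon G+\varepsilon^2G(I+\varepsilon G)^{-1}G
$$

shows that each variance inflation factor of $R$ is at most $(1+6\varepsilon^2)/s_1^2$. This is at most $V$, because $s_1^2\ge(s+\Delta/2)^2\ge s^2(1+\Delta)$.

Write a vector $c\in B^N$ as a list of blocks $c_v\in B$, one for each vertex $v$.

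**Proposition 4.** *If $\beta$ is small enough, then uniformly for $c\in B^N$,*

$$
f(c)=\sum_vf_0(c_v)+\varepsilon^2W(c)+O(N\varepsilon^4),
$$

*where*

$$
W(c)=\sum_{\text{edges }\{u,v\}}\Bigl[\tfrac14\|Z(c_u)-Z(c_v)\|^2-\tfrac18\{f_0(c_u)+f_0(c_v)\}\Bigr].
$$

**Proof.** Write $CRC=M+\varepsilon E$. Here $M$ is block diagonal with blocks $C_vR_0C_v$, and $E$ has blocks $G_{uv}C_uR_0C_v$. The eigenvalues of $M$ lie in a compact interval of $(0,\infty)$ that depends only on $\nu$, and the spectral norm of $E$ is at most 6.

Take a fixed circle in the right half-plane with that interval in its interior. For small $\varepsilon$, Cauchy's formula and the geometric series give

$$
f(c)=\sum_{k\ge0}\frac{\varepsilon^k}{2\pi\mathrm i}\oint z^{1/2}\operatorname{tr}\bigl[\{(zI-M)^{-1}E\}^k(zI-M)^{-1}\bigr]\,dz .
$$

The term $k=0$ is $\sum f_0(c_v)$, and the terms with $k\ge4$ total $O(N\varepsilon^4)$. The terms $k=1$ and $k=3$ vanish, since the graph has no closed walks of those lengths.

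For $k=2$, use in each block the right singular vectors of $X_0C_v$ as a basis. The singular values $p_i$ and left singular vectors $e_i$ are the eigenvalues and eigenvectors of $Y(c_v)$. In this basis $M=\operatorname{diag}(p_i^2)$, and $E_{ij}=p_ip_j\,e_i'e_j$ when $i$ and $j$ belong to adjacent blocks. By residues,

$$
\frac1{2\pi\mathrm i}\oint\frac{z^{1/2}\,dz}{(z-p_i^2)^2(z-p_j^2)}=-\frac1{2p_i(p_i+p_j)^2}.
$$

Adding the terms $(i,j)$ and $(j,i)$, we find that the edge $\{u,v\}$ contributes

$$
-\frac12\sum_{i,j}\frac{E_{ij}^2}{p_ip_j(p_i+p_j)}=-\frac12\langle Z(c_u),Z(c_v)\rangle
$$

to the coefficient of $\varepsilon^2$, where $i$ runs over block $u$ and $j$ over block $v$. By (12), this is the corresponding term of $W(c)$. □

**Proposition 5.** *For the matrix (13), with $\beta$ small enough,*

$$
\Phi_\nu=Ng^*+\tfrac14\nu\varepsilon^2\{\kappa\operatorname{cut}(G)-g^*N_1\}+O(N\varepsilon^4). \tag{14}
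$$

**Proof.** By Lemmas 1 and 2, the maximum in (3) is attained in $B^N$. Proposition 4 therefore gives

$$
\Phi_\nu=Ng^*+\max_{c\in B^N}\Bigl\{\nu\varepsilon^2W(c)-\sum_v\ell(c_v)\Bigr\}+O(N\varepsilon^4).
$$

If every block is $c^+$ or $c^-$, the terms $\ell(c_v)$ vanish and $W(c)=(\kappa k-g^*N_1)/4$, where $k$ counts the edges whose ends have different blocks. Choosing a maximum cut proves the lower bound in (14).

For a general $c\in B^N$, form $\hat c$ by replacing each block with the nearer of $c^+$ and $c^-$. By Proposition 3, the vector $Z(c_u)-Z(c_v)$ moves by $O\{\eta(c_u)+\eta(c_v)\}$, and its new length is $O(\Delta^{1/2})$. Since the degrees are at most three, Proposition 2 gives

$$
|W(c)-W(\hat c)|\lesssim\sum_v\bigl\{|f_0(c_v)-g^*|+\eta(c_v)^2+\Delta^{1/2}\eta(c_v)\bigr\}\lesssim\sum_v\ell(c_v)^{1/2}.
$$

So, for a constant $L$ depending only on $\nu$,

$$
\nu\varepsilon^2W(c)-\sum_v\ell(c_v)\le\nu\varepsilon^2W(\hat c)+\sum_v\{L\varepsilon^2\ell(c_v)^{1/2}-\ell(c_v)\}\le\nu\varepsilon^2W(\hat c)+\tfrac14L^2N\varepsilon^4 .
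$$

This proves the upper bound. □

To finish, we use the following result [Berman and Karpinski (1999); see also Alimonti and Kann (2000)]. There is an absolute constant $\delta_0>0$ such that it is NP-hard to estimate the maximum cut of a graph of maximum degree three with relative error at most $\delta_0$.

Let $G_0$ be such a graph, with $k_0$ edges and with its isolated vertices removed. Form $G$ by replacing every edge with a path of three edges. Then $G$ has no triangles and has maximum degree at most three. An optimal cut includes all three edges of a path whose ends are separated, and two edges of any other path. Hence $\operatorname{cut}(G)=\operatorname{cut}(G_0)+2k_0$. Also $N\le4k_0\le8\operatorname{cut}(G_0)$.

Construct $R$ by (13), and suppose that $\Phi_\nu$ can be approximated within a factor $1+\beta^2\Delta^2$. As $\Phi_\nu\le2N$, the absolute error is $O(N\beta^2\Delta^2)$, and so is the remainder in (14). The coefficient of $\operatorname{cut}(G)$ in (14) is $\nu\varepsilon^2\kappa/4\asymp\beta\Delta^2$. Solving (14) therefore gives $\operatorname{cut}(G)$ with absolute error $O(\beta N)$, and hence $\operatorname{cut}(G_0)$ with relative error $O(\beta)$.

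Choose $\beta$, depending only on $\nu$, so that this relative error is at most $\delta_0/2$. The numbers $r$ and $\varepsilon$ do not depend on the graph. Nor do $\nu$, $g^*$ and $\kappa$, so when solving (14) they can be replaced by fixed rational approximations, at the cost of a further relative error of at most $\delta_0/2$. The reduction takes polynomial time, and part (ii) holds with $a_\nu=\beta^2\Delta_0^2$. □
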